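# The Memory Required by Krasnoselskii-Mann-type Iterations with Relative Errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

The inexact Krasnoselskii-Mann iteration and its usual generalizations store a few vectors and converge under summable errors. We ask whether some iteration of this kind withstands errors bounded by a fixed fraction $\sigma\in(0,1)$ of the fixed point residual. We consider all schemes that store $m$ vectors and update them by linear combinations with prescribed, arbitrarily varying real coefficients. No such scheme works for all nonexpansive mappings in Hilbert spaces: if it converges for plane rotations without errors, then errors of any given level $\sigma$ make it unbounded for some affine isometry of $\ell^2$. For contractions with constant $\rho$ and fixed $\sigma$, the number of vectors needed is of exact order $\log\frac1{1-\rho}$ as $\rho\to1$. A worst-case version of the lower bound holds when the coefficients depend continuously on inner products, as in Anderson acceleration. For constant coefficients, we determine exactly how many vectors are needed to make the evaluation points converge.

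## 1 Introduction

Let $H$ be a real Hilbert space, and suppose that $T:H\to H$ has a fixed point and satisfies
$$\|Tx-Ty\|\le\rho\|x-y\|\quad\forall x,y\in H$$
for some $\rho\in(0,1]$. The Krasnoselskii-Mann iteration $x_{n+1}=(1-\lambda_n)x_n+\lambda_nTx_n$, with $\lambda_n\in[0,1]$, converges weakly whenever $\sum\lambda_n(1-\lambda_n)=\infty$, see Reich [13]. In a computation, only an approximation $Tx_n+e_n$ is available. Combettes [5] showed that convergence persists if $\sum\lambda_n\|e_n\|<\infty$, and rates in Banach spaces are given in [4]. Motivated by finite precision arithmetic, Kanzow and Shehu [9] studied the more flexible recursion
$$x_{n+1}=\alpha_nx_n+\beta_nTx_n+\delta_nu+r_n. \tag{1}$$
For suitable parameters and summable $r_n$, they proved weak convergence without the anchor $u$ and strong convergence with it.

A computation of fixed relative accuracy does not guarantee summability. It guarantees a bound
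$$\|e_n\|\le\sigma\|x_n-Tx_n\| \tag{2}$$
with a constant $\sigma\in(0,1)$. We call such errors *admissible*. Particular methods are known to fail under conditions of this type. Solodov and Svaiter [16] showed this for the proximal point method, and Vasin et al. [19] studied the levels $\sigma$ tolerated by gradient descent-ascent and by the extragradient method. Vasin and Gasnikov [18] used potential theory to bound the number of iterations of gradient methods with relative errors from below. These results leave open whether better parameters, inertial terms or a few intermediate steps would make a recursion like (1) convergent under (2).

We therefore consider all such modifications at once. An *$m$-vector scheme* stores $\mathbf y_n\in H^m$ and computes
$$x_n=c_n\mathbf y_n,\qquad \mathbf y_{n+1}=\Phi_n\mathbf y_n+b_n(Tx_n+e_n)+d_nu,\qquad \bar x_n=\bar c_n\mathbf y_n. \tag{3}$$
Here $\Phi_n$ is a real $m\times m$ matrix, $b_n,d_n$ are real columns, and $c_n,\bar c_n$ are real rows. The mapping is evaluated at $x_n$, and $\bar x_n$ is the output. The coefficients are prescribed in advance and may depend on $\rho$ and $\sigma$. There is no condition on their signs, sums or sizes. Recursion (1) with $r_n=\beta_ne_n$ has $m=1$. The Ishikawa, inertial and extragradient iterations have $m=2$.

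We say that a scheme *tolerates* $(\rho,\sigma)$ if, started from $\mathbf y_0=0$ and $u=0$, its outputs converge weakly to a fixed point for all $H$ and $T$ as above and all admissible errors. Let $m(\rho,\sigma)$ be the least $m$ for which such a scheme exists. Our main result is that
$$m(1,\sigma)=\infty\quad\text{for every }\sigma\in(0,1),$$
and that, for $\rho<1$,
$$\frac{c\,\sigma}{\log(2/\sigma)}\,\log\frac1{1-\rho}\ \le\ m(\rho,\sigma)\ \le\ 3+\frac1{\log Q}\,\log\frac4{(1-\rho)(1-\sigma)}, \tag{4}$$
where $c>0$ is an absolute constant and
$$Q:=\frac{1+\sqrt{1-\sigma^2}}{1-\sqrt{1-\sigma^2}}.$$
For fixed $\sigma$, the two bounds have the same order as $\rho\to1$. We are not aware of an earlier lower bound on the memory of inexact fixed point iterations.

Section 2 collects the tools. Section 3 proves the lower bound and a version for adaptive coefficients. Section 4 gives a scheme which yields the upper bound and has the least possible memory among constant-coefficient schemes with $\bar x_n=x_n$. Section 5 treats the Douglas-Rachford and proximal point methods, and Section 6 states what remains open.

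**Notation:** Square matrices are indexed by a finite ordered set, and an *interval* is a set of consecutive indices. We write $E_J$ for the principal submatrix on $J$, $\operatorname{low}(E)$ for the strictly lower triangular part, $\|E\|$ for the operator norm, and $\|E\|_F$ for the Frobenius norm. The vector of ones is $\mathbf 1$. We identify the plane with $\mathbb C$.

## 2 Preliminaries

For $M\ge4$, let
$$\Sigma:=\Big\{\zeta\in\mathbb C : |\zeta|\le1,\ |\arg\zeta|\le\frac\pi2+\frac1M\Big\},\qquad \gamma:=1-\frac2{\pi M}.$$
The first lemma is Szegő's Markov inequality at a corner [17]. We include a proof because the constant must be independent of the angle.

**Lemma 2.1.** *If a polynomial $p$ of degree at most $s$, $s\ge1$, satisfies $|p|\le1$ on $\Sigma$, then $|p'(0)|\le11s^\gamma$.*

*Proof.* Since $[0,1]\subset\Sigma$, Bernstein's growth estimate gives $|p|\le(3+2\sqrt2)^s\le6^s$ on the unit disk. The map $w=(-\zeta)^{1/\gamma}$ sends the part of the open disk outside $\Sigma$ onto the right half-disk. There the semicircle has harmonic measure $\frac4\pi\operatorname{Re}\arctan w$, which is at most $2|w|$ for $|w|\le1/4$. By the maximum principle, $\log|p(\zeta)|\le2s|w|\log6\le1$ for $|w|\le1/(4s)$. Hence $|p|\le e$ on the disk $|\zeta|\le(4s)^{-\gamma}$, and Cauchy's estimate applies. □

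A matrix $E$ has *cut rank* at most $r$ if, for every index $j$, the block $(E_{kl})_{k\ge j>l}$ has rank at most $r$. The next lemma says that either the norm of such a matrix is determined locally, or its cut rank can be reduced on a subinterval. The reduction is Wedderburn's [20].

**Lemma 2.2.** *Let $E$ be real and strictly lower triangular with cut rank at most $r$, $r\ge1$. Partition the indices into consecutive intervals $J_1,\dots,J_s$, and put $J_{s+1}:=\emptyset$. Then one of the following holds:*

*(a) $\|E\|\le6\max_i\|E_{J_i\cup J_{i+1}}\|$.*

*(b) For some $i<s$ we have $E_{J_i}=E'+\operatorname{low}(yz^T)$, where $E'$ has cut rank at most $r-1$ and $\|y\|\|z\|\le\|E\|$.*

*Proof.* Write $J_{>i}$ for the union of the intervals after $J_i$.

*Case 1:* There are an index $i$ and a vector $u$ supported before $J_i$ such that
$$\|(Eu)_{J_i}\|<\|(Eu)_{J_{>i}}\|=1.$$
Then $i<s$. Let $w$ be $(Eu)_{J_{>i}}$, extended by zero, and put $y:=(Eu)_{J_i}$ and $z:=(E^Tw)_{J_i}$. Clearly $\|y\|\|z\|\le\|E\|$.

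Fix $j\in J_i$ and let $B:=(E_{kl})_{k\ge j>l}$. Its column set contains the support of $u$, and its row set contains that of $w$. Hence $w^TBu=1$. The matrix $B-(Bu)(w^TB)$ annihilates both $\ker B$ and $u\notin\ker B$, so it has rank at most $r-1$. The block of $E':=E_{J_i}-\operatorname{low}(yz^T)$ at the cut $j$ is a submatrix of it. This gives (b).

*Case 2:* There is no such pair. Let $h$ be the maximum in (a), and let $u$ be a unit vector supported in $J_l$. For all $i>l$,
$$\|(Eu)_{J_{>i}}\|\le\|(Eu)_{J_i}\|,\qquad\text{hence}\qquad \|(Eu)_{J_{>i}}\|^2\le\tfrac12\|(Eu)_{J_{>i-1}}\|^2.$$
The block of $E$ with rows $J_{l+d}$ and columns $J_l$ therefore has norm at most $h$ for $d=0,1$, and at most $2^{-(d-2)/2}h$ for $d\ge2$. Summing over the block diagonals gives $\|E\|\le(4+\sqrt2)h\le6h$. □

We also use two classical theorems, see [12] and [8]. The *polarization* $P^\flat$ of a polynomial $P$ of degree at most $m$ is the symmetric polynomial in $m$ variables which is affine in each variable and satisfies $P^\flat(z,\dots,z)=P(z)$.

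**Theorem 2.3.** *(Grace-Walsh-Szegő) If $P$ has no zero in the closed unit disk, then $P^\flat$ has no zero in the closed unit polydisk.*

**Theorem 2.4.** *(Kakutani) Let $\mathcal X$ be a nonempty compact convex subset of a Euclidean space. If $\mathcal B:\mathcal X\to2^{\mathcal X}$ has closed graph and nonempty convex values, then $X\in\mathcal B(X)$ for some $X$.*

## 3 A Lower Bound on the Memory

Fix $\sigma\in(0,1)$ and $m\ge1$, and define
$$M:=\frac4\sigma,\quad L:=45M^2,\quad s_0:=\big\lceil(3000L^2)^{\pi M/2}\big\rceil,\quad K:=96L^2s_0,\quad R:=2MK^m.$$
A *test mapping* has the form $Tx=x^*+\rho U(x-x^*)$, where $U$ is a finite or countable orthogonal sum of plane rotations. In this section, all schemes start from $\mathbf y_0=0$ and $u=0$.

**Theorem 3.1.** *Let $1-R^{-3}\le\rho\le1$. Suppose that, without errors, an $m$-vector scheme satisfies $\bar x_n\to x^*$ for every test mapping of the plane other than the identity. Then there are a test mapping of $\ell^2$ and admissible errors for which $\{\bar x_n\}$ is unbounded.*

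The proof rests on a norm bound for triangular matrices which does not depend on their size. The idea is as follows. If an interval is cut into $s$ pieces, a resolvent bound on $\Sigma$ forces one piece to retain a fraction of order $s^{-\gamma}$ of the norm. A term $\operatorname{low}(yz^T)$, however, can be cut so that every piece is of order $s^{-1}$. Since $\gamma<1$, such terms become negligible, and they can be removed one at a time.

**Proposition 3.2.** *Let $G$ be real and strictly lower triangular with cut rank at most $m$. If $\|(I+\zeta G)^{-1}\|\le M$ for all $\zeta\in\Sigma$, then $\|G\|\le K^m$.*

*Proof.* For an interval $J$, put $N(J):=\|G_J\|$. By triangularity, $(I+\zeta G_J)^{-1}$ is a principal submatrix of $(I+\zeta G)^{-1}$. Thus $G_J$ inherits the resolvent bound.

*Step 1: If $t\ge1$ and $J$ is partitioned into at most $s$ intervals with $N\le t$, then*
$$N(J)\le Ls^\gamma t. \tag{5}$$
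Write $G_J=G'+D$, where $D$ is the block diagonal part. Then $\|D\|\le t$ and $(G')^s=0$. For $\zeta\in\Sigma$, a Neumann series gives
$$\Big\|\Big(I+\frac{\zeta}{2Mt}G'\Big)^{-1}\Big\|\le2M.$$
This inverse is a matrix polynomial in $\zeta$ of degree less than $s$. Pairing it with unit vectors and using Lemma 2.1, we get $\|G'\|\le44M^2s^\gamma t$, and (5) follows.

*Step 2: The induction statement.* Suppose that
$$G_J=E+\operatorname{low}(YZ^T),\qquad \omega:=\tfrac12\big(\|Y\|_F^2+\|Z\|_F^2\big),$$
where $E$ has cut rank at most $r$, and $Y,Z$ are real with any number of columns. We claim that
$$N(J)\le\max\{K^r,14\omega\}. \tag{6}$$
The proposition is the case $Y=Z=0$. Note that $\|\operatorname{low}(YZ^T)\|\le\omega$, which proves (6) for $r=0$. Moreover, the representation restricts to subintervals, and $\omega$ is a sum of nonnegative weights, one for each index.

Let $r\ge1$, assume (6) for $r-1$, and suppose that $N:=N(J)>\max\{K^r,14\omega\}$.

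*Step 3: Reducing the rank.* Put $t:=N/(48L)\ge1$. Starting from the left, successively remove from $J$ the shortest interval $J_i$ with $N(J_i)>t$. This gives a partition $J_1,\dots,J_s$ in which only the last interval may have norm at most $t$. A single index has norm zero, so each $J_i$ consists of at most two intervals of norm at most $t$. By (5),
$$\|E_{J_i\cup J_{i+1}}\|\le4Lt+\omega=N/12+\omega.$$
Alternative (a) of Lemma 2.2 would give $N\le\|E\|+\omega\le N/2+7\omega<N$. Hence (b) holds on some $J':=J_i$ with $N(J')>t$.

We may take $\|y\|=\|z\|$ in (b) and append these vectors to the restrictions of $Y$ and $Z$. Then $G_{J'}$ has a representation as in Step 2, with cut rank at most $r-1$ and total weight at most
$$\omega+\|E\|\le2\omega+N\le2N.$$

*Step 4: Subdividing.* Successively remove from $J'$ the shortest interval of weight greater than $2N/s_0$, and split off the last index of each such interval. This partitions $J'$ into at most $2s_0$ intervals, each of which is a single index or has weight at most $2N/s_0$. The induction hypothesis and (5) give
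$$\frac N{48L}<N(J')\le2Ls_0^\gamma\max\Big\{K^{r-1},\frac{28N}{s_0}\Big\}.$$
Since $s_0^{1-\gamma}\ge3000L^2$, the maximum cannot be attained by its second entry. Therefore $N\le96L^2s_0K^{r-1}=K^r$, a contradiction. □

We now connect this bound with (3). Let $g_k:=x_k-Tx_k-e_k$ be the computed residual, and put $\Psi_k:=\Phi_k+b_kc_k$. Then $\mathbf y_{k+1}=\Psi_k\mathbf y_k-b_kg_k$. For a fixed $n$, it follows that
$$x_k=-\sum_{l<k}G_{kl}g_l\quad(0\le k<n),\qquad \bar x_n=-\sum_{l<n}h_lg_l, \tag{7}$$
where $h$ is a real row and $G_{kl}=c_k\Psi_{k-1}\cdots\Psi_{l+1}b_l$ for $k>l$. Every block $(G_{kl})_{k\ge j>l}$ factors through $\mathbb R^m$. Thus the strictly lower triangular matrix $G$ has cut rank at most $m$.

Admissibility implies $\|g_k\|\le4\|x_k-x^*\|$. By induction, all vectors in (7) are bounded by $C\|x^*\|$, with $C$ depending only on $G$ and $h$. Let $W_n$ be the least constant such that $\|\bar x_n-x^*\|\le W_n\|x^*\|$ for all finite-dimensional test mappings and all admissible errors. Finally, define the polynomial
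$$p_n(\zeta):=1-\zeta h(I+\zeta G)^{-1}\mathbf 1.$$
For $Tx=x-\lambda(x-x^*)$ on $\mathbb C$, the error-free output satisfies $\bar x_n-x^*=-p_n(\lambda)x^*$.

**Proposition 3.3.** *If $1-R^{-3}\le\rho\le1$, then*
$$|p_n(\zeta)-1|\le\tfrac12R^3W_n|\zeta|\quad\text{for }|\zeta|\le\frac1{2R}. \tag{8}$$
*In particular, $W_n\ge2/3$.*

*Proof.* We drop the index $n$ from $p_n$ and $W_n$.

*Step 1: Weights for the errors.* We use a separation argument familiar from robust control, cf. [15]. For $\lambda,v\in\mathbb C$ and $e\in\mathbb C^n$, define $a,g\in\mathbb C^n$ by
$$a=\lambda(v\mathbf 1-Gg),\qquad g=a-e.$$
If $|1-\lambda|=\rho$, this describes a run for a test mapping of the plane with $x^*=-v$, true residuals $a_k$ and arbitrary errors $e_k$. Associate with this run the vector
$$\Big((\sigma^2|a_k|^2-|e_k|^2)_{k<n},\ |v-hg|^2-W^2|v|^2\Big)\in\mathbb R^{n+1}.$$
Finite sums of these vectors form a convex cone, and they correspond to orthogonal sums of runs. By the definition of $W$, the cone misses the open positive orthant. Hence there are $\pi_0,\dots,\pi_n\ge0$, not all zero, with
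$$\pi_n|v-hg|^2+\sigma^2\sum_{k<n}\pi_k|a_k|^2\le\pi_nW^2|v|^2+\sum_{k<n}\pi_k|e_k|^2. \tag{9}$$
For fixed $v$ and $e$, the left side is a sum of squared moduli of polynomials in $\lambda$. By the maximum principle, (9) holds whenever $|1-\lambda|\le\rho$.

For $v=1$ and $e=0$, each $a_k=\lambda+O(\lambda^2)$ is a nonzero polynomial. Thus $\pi_n=0$ would force all weights to vanish, and we may assume that $\pi_n=1$.

*Step 2: Rescaling.* Let $S:=\{k<n:\pi_k>0\}$ and $D:=\operatorname{diag}(\sqrt{\pi_k})_{k\in S}$. Put
$$\tilde G:=DG_SD^{-1},\qquad f:=D\mathbf 1,\qquad \tilde h:=h_SD^{-1}.$$
The matrix $\tilde G$ has cut rank at most $m$. Every $g$ supported in $S$ arises from some $e$. Therefore (9) gives
$$|v-\tilde hg|^2+\sigma^2|\lambda|^2\|vf-\tilde Gg\|^2\le W^2|v|^2+\|\lambda vf-(I+\lambda\tilde G)g\|^2 \tag{10}$$
for all $v\in\mathbb C$, $g\in\mathbb C^S$ and $|1-\lambda|\le\rho$.

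For $v=1$, compare the error-free run with the run in which $g$ vanishes outside $S$ and $e$ vanishes on $S$. Inequality (9), applied to their difference, shows that they have the same output. Consequently,
$$p(\zeta)=1-\zeta\tilde h(I+\zeta\tilde G)^{-1}f \tag{11}$$
on a disk, and hence for all $\zeta$. If $S$ is empty, this reads $p=1$, and (8) is clear.

*Step 3: A resolvent bound.* Taking $v=0$ in (10) gives $\sigma\|\lambda\tilde Gg\|\le\|(I+\lambda\tilde G)g\|$. If $|\zeta-\lambda|\le\sigma|\lambda|/2$, it follows that
$$\|g\|\le\frac2\sigma\|(I+\lambda\tilde G)g\|\le\frac4\sigma\|(I+\zeta\tilde G)g\|.$$
This applies to every $\lambda$ with $8(1-\rho)/\sigma\le|\lambda|\le\sigma/8$ and $|\arg\lambda|\le\pi/2-\sigma/4$, because then
$$|1-\lambda|^2\le1-|\lambda|\big(2\sin(\sigma/4)-|\lambda|\big)\le1-\sigma|\lambda|/4\le\rho^2.$$
We may obtain $\zeta$ by rotating such a $\lambda$ through an angle of at most $\sigma/2$. Hence $\hat G:=\tilde G/(2M)$ satisfies
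$$\|(I+\zeta\hat G)^{-1}\|\le M\quad\text{for }\zeta\in\Sigma,\ |\zeta|\ge\frac1{4R}, \tag{12}$$
where we used $4M^2(1-\rho)\le1/(4R)$. The leading principal submatrices $\hat G_k$ satisfy (12) as well.

We show by induction that $\|\hat G_k\|\le K^m$, starting with $\hat G_1=0$. Let $(\ell,0)$ be the last row of $\hat G_{k+1}$, and take $\zeta=K^{-m}$. The lower left block of $(I+\zeta\hat G_{k+1})^{-1}$ is $-\zeta\ell(I+\zeta\hat G_k)^{-1}$. Thus $\|\ell\|\le2MK^m=R$ and $\|\hat G_{k+1}\|\le2R$. For $|\zeta|\le1/(4R)$, the inverse of $I+\zeta\hat G_{k+1}$ therefore has norm at most $2$. Together with (12), this verifies the hypothesis of Proposition 3.2, which completes the induction. We conclude that $\|\tilde G\|\le R$.

*Step 4: Conclusion.* Use (10) with $\lambda=1$. The choice $v=0$ gives $\|\tilde h\|\le2R$. The choice $v=1$, $g=(I+\tilde G)^{-1}f$ gives $\sigma\|g\|\le W$, so $\|f\|\le2RW/\sigma$. For $|\zeta|\le1/(2R)$, formula (11) now yields
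$$|p(\zeta)-1|\le8R^2W|\zeta|/\sigma\le\tfrac12R^3W|\zeta|.$$
Finally, $|p(1-\rho)|\le W$ by the definition of $W$. Hence (8) gives $1\le W+W/2$. □

*Proof of Theorem 3.1.* Suppose that $\{W_n\}$ is bounded. By (8), the polynomials $p_n$ are uniformly bounded on the disk $|\zeta|<1/(2R)$. By assumption, they tend to zero on an arc of the circle $|1-\zeta|=\rho$ inside this disk. Vitali's theorem gives $p_n(0)\to0$, which contradicts $p_n(0)=1$.

Hence there are indices $n_j$, finite-dimensional test mappings $T_j$ and admissible errors such that the fixed point has norm $2^{-j}$ and the output at step $n_j$ has distance at least $2^j$ from it. Continue each of these runs without errors, and take their orthogonal sum. At every fixed step, the vectors of the $j$-th run are $O(2^{-j})$, so the sum is a run in $\ell^2$. Its errors satisfy (2), and $\|\bar x_{n_j}-x^*\|\ge2^j$ for all $j$. □

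**Corollary 3.4.** *For every $\sigma\in(0,1)$ we have $m(1,\sigma)=\infty$, and the lower bound in (4) holds for all $\rho\in(0,1)$.*

*Proof.* Weakly convergent sequences are bounded. A scheme that tolerates $(\rho,\sigma)$ therefore has $1-\rho>R^{-3}\ge K^{-6m}$. It remains to note that $\log K\le C\sigma^{-1}\log(2/\sigma)$ with an absolute constant $C$. □

**Remark 3.5.** (a) Theorem 3.1 applies to the iterations in [9, Theorems 3.1 and 4.1]. Their summability condition cannot be replaced by (2), however small $\sigma$ is. Other parameter sequences, or finitely many additional inertial terms, averages or intermediate points, do not change this.

(b) Only the outputs are assumed to converge. The evaluation points may be unbounded, and the scheme may contain inner loops and restarts of any prescribed lengths. ◊

We next allow the coefficients to react to the run. Let $\Gamma_k$ be the Gram matrix of $g_0,\dots,g_{k-1}$. Call (3) *continuously adaptive* if $c_k,\bar c_k$ are functions of $\Gamma_k$ and $\Phi_k,b_k$ are functions of $\Gamma_{k+1}$, and these functions are continuous on the positive definite matrices. All computed vectors lie in the span of the $g_l$, so such a rule has access to all their inner products. Anderson acceleration [1] with a fixed window is an example.

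**Theorem 3.6.** *Let $1-R^{-3}\le\rho<1$. For every continuously adaptive $m$-vector scheme and every $n\ge1$, there are an affine $\rho$-contraction of a Euclidean space, with fixed point $x^*$ of norm one, and admissible errors such that $\|\bar x_n-x^*\|\ge1/2$.*

*Proof.* As in performance estimation [3, 6], we describe runs by Gram matrices. Let $X$ be the Gram matrix of vectors $v,a_0,\dots,a_{n-1},g_0,\dots,g_{n-1}$. Given a pair $(G,h)$ as in (7), put $\xi_k:=v-\sum_{l<k}G_{kl}g_l$. Let $\mathcal B(G,h)$ be the set of all $X\succeq0$ such that

(i) $\|v\|=1$;

(ii) $\|\sum_kt_k(\xi_k-a_k)\|^2\le\rho^2\|\sum_kt_k\xi_k\|^2$ for all $t\in\mathbb R^n$;

(iii) $\|a_k-g_k\|^2\le\sigma^2\|a_k\|^2$ for all $k$;

(iv) $\|v-\sum_kh_kg_k\|^2\ge1/4$;

(v) $\|g_k-\sum_{l<k}t_lg_l\|^2\ge\eta^2/4$ for all $k$ and all real $t_l$.

Here $\eta:=\sigma(1-\rho)\big(\sum_{i=0}^n\rho^{-2i}\big)^{-1/2}$. These are linear conditions on $X$, so $\mathcal B(G,h)$ is closed and convex.

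*Step 1: $\mathcal B(G,h)$ is nonempty.* By Proposition 3.3, some $X_1$ satisfies (i)–(iii) and has the left side of (iv) at least $1/3$.

For a second Gram matrix, take orthonormal vectors $f_0,\dots,f_n,f'_0,\dots,f'_{n-1}$. Define a linear map by $Af_k:=\rho f_{k+1}$ for $k<n$, with $A=0$ on the other basis vectors. Put
$$v:=f_0,\qquad a_k:=(I-A)\xi_k,\qquad g_k:=a_k+\eta f'_k.$$
By induction, $\xi_k$ lies in the span of $f_0,\dots,f_k,f'_0,\dots,f'_{k-1}$. Thus all $g_k$ are orthogonal to $w:=\sum_i\rho^{-i}f_i$, and $\langle\xi_k,w\rangle=1$. This gives $\|a_k\|\ge(1-\rho)/\|w\|=\eta/\sigma$. The resulting matrix $X_2$ therefore satisfies (i)–(iii), and the left sides in (v) are at least $\eta^2$. Hence $\frac34X_1+\frac14X_2\in\mathcal B(G,h)$.

*Step 2: A compact domain.* We define radii $r_k$ recursively. Given $r_0,\dots,r_{k-1}$, the matrices $\Gamma_k$ satisfying (v) and $\|g_l\|\le r_l$ form a compact set of positive definite matrices. Row $k$ of the matrix $G$ selected by the scheme is a continuous function of $\Gamma_k$. Its entries are therefore bounded on this set by some $C_k$. Put
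$$r_k:=4\Big(1+C_k\sum_{l<k}r_l\Big).$$
Let $\mathcal X$ consist of all $X\succeq0$ satisfying (i), (v) and $\|a_k\|,\|g_k\|\le r_k$. This set is compact and convex, and it contains the identity matrix.

*Step 3: A consistent run.* Each $X\in\mathcal X$ determines coefficients of the scheme, and thus a pair $(G(X),h(X))$ which depends continuously on $X$. Conditions (ii) and (iii) imply $\|a_k\|\le2\|\xi_k\|$ and $\|g_k\|\le4\|\xi_k\|$. By induction on $k$, we obtain $\mathcal B(G(X),h(X))\subseteq\mathcal X$. This correspondence has closed graph, so Theorem 2.4 gives some $X\in\mathcal B(G(X),h(X))$.

Realize $X$ by vectors. By (ii), the assignment $\xi_k\mapsto\xi_k-a_k$ extends to a linear map $A$ with $\|A\|\le\rho$. Put $x^*:=-v$, $Tx:=x^*+A(x-x^*)$ and $e_k:=a_k-g_k$. By induction, the adaptive scheme generates exactly $x_k=x^*+\xi_k$ and the residuals $g_k$. The errors are admissible by (iii), and (iv) is the assertion. □

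## 4 The Exact Memory for Constant Coefficients

Let $\rho,\sigma\in(0,1)$, and define
$$\Omega:=\{\lambda\mu : |\lambda-1|\le\rho,\ |\mu-1|\le\sigma\}\subset\mathbb C.$$
A *chain of length $m$* is a sequence $\infty=q_0>q_1>\dots>q_m=0$ such that none of the closed disks $D_i$ with diameter $[-q_{i-1},-q_i]$ meets $\Omega$. Here $D_1$ is the half-plane $\operatorname{Re}\zeta\le-q_1$. Let $\nu(\rho,\sigma)$ be the least length of a chain. Corollary 4.2 shows that it is finite.

Given a chain, put $\mu_i:=q_i-q_{i+1}$ and consider the following version of (1) with $m-1$ moving anchors:
$$\begin{aligned}x_{n+1}&=(1-\varepsilon-\varepsilon q_1)x_n+\varepsilon(Tx_n+e_n)+\varepsilon\sum_{i=1}^{m-1}\mu_iu_n^i,\\ u_{n+1}^i&=(1-\varepsilon^{i+1})u_n^i+\varepsilon^{i+1}x_n,\qquad i=1,\dots,m-1.\end{aligned} \tag{13}$$
Filters with geometrically spaced time scales are classical in control [11].

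**Theorem 4.1.** *Let $\rho,\sigma\in(0,1)$.*

*(a) For every chain and all sufficiently small $\varepsilon>0$, the sequence $\{x_n\}$ from (13) converges strongly, at a linear rate, to the fixed point of $T$. This holds for every $\rho$-contraction of a Hilbert space, all starting vectors and all admissible errors.*

*(b) If an $m$-vector scheme with constant coefficients and $\bar x_n=x_n$ tolerates $(\rho,\sigma)$, then $m\ge\nu(\rho,\sigma)$.*

*Proof.* Part (a) occupies Steps 1–4. It uses a multiplier of Zames-Falb type [21]; see [7, 10] for this technique in optimization.

*Step 1: An identity.* Put $B:=1-\sigma^2$ and
$$\Delta(\zeta):=|\zeta|^2-2\operatorname{Re}\zeta-2\rho\sigma|\zeta|+(1-\rho^2)B.$$
Let $w\ge0$ and $\lambda:=(w+\zeta)/(w+B)$. For vectors $x,a$ in a complex Hilbert space, completing the square gives
$$\begin{aligned}&w\big(\rho^2\|x\|^2-\|x-a\|^2\big)+\sigma^2\|a\|^2-\|a-\zeta x\|^2\\&\qquad=-(w+B)\|a-\lambda x\|^2-\frac{w\Delta(\zeta)-(\rho w-\sigma|\zeta|)^2}{w+B}\|x\|^2.\end{aligned} \tag{14}$$
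Suppose that $\Delta(\zeta)=0$, and take $w=\sigma|\zeta|/\rho$. From $|\zeta-B|^2-(\sigma|\zeta|+\rho B)^2=B\Delta(\zeta)$ we get $|\lambda-1|=\rho$. Then (14) with $x=1$ and $a=\lambda$ gives $|\zeta-\lambda|=\sigma|\lambda|$, so $\zeta\in\Omega$.

The union $\mathcal D$ of the $D_i$ is connected, misses $\Omega$ and contains $0$, where $\Delta>0$. Hence $\Delta>0$ on $\mathcal D$.

*Step 2: The symbol of (13).* For $|z|\le1$, put $s:=1/z-1$ and
$$\zeta(z):=-\frac s\varepsilon-\sum_{i=1}^{m-1}\mu_i\frac s{s+\varepsilon^{i+1}}.$$
Let $\varepsilon\to0$, while $z$ varies arbitrarily on the unit circle. Pass to a subsequence on which every $s/\varepsilon^j$, $1\le j\le m$, has a limit $\tau_j\in\mathbb C\cup\{\infty\}$. Since $\operatorname{Re}s=-|s|^2/2$, finite limits are purely imaginary, and the fractions in the sum are bounded by $2$.

If $\tau_1=\infty$, then $\zeta(z)\to\infty$. Otherwise, let $j$ be the largest index for which $\tau_j$ is finite. Then $\zeta(z)$ tends to
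$$-q_1-\tau_1\quad(j=1)\qquad\text{or}\qquad -q_j-(q_{j-1}-q_j)\frac{\tau_j}{1+\tau_j}\quad(j>1),$$
and this point lies in $D_j$. Since $\Delta\to\infty$ at infinity, Step 1 shows that, for every sufficiently small $\varepsilon$, there is an $\eta>0$ with $\Delta(\zeta(z))\ge\eta$ on the unit circle. We fix such an $\varepsilon$ with $\varepsilon(1+q_1)<1/2$.

*Step 3: The multiplier.* As a function of $s$, the quotient $-\zeta/s$ has the poles $-\varepsilon^{i+1}$, with positive residues. Its $m-1$ zeros lie in $(-1,0)$ and interlace with the poles, one to the left of each. On the unit circle, $|s+\tau|^2=\tau^2+(1-\tau)\xi$ for real $\tau$, where $\xi:=|1-z|^2$. Therefore
$$|\zeta|^2=c_0\,\xi\prod_i\frac{\xi+\beta_i}{\xi+\alpha_i}=c_0\,\xi+\sum_i\frac{c_i\,\xi}{\xi+\alpha_i},\qquad 0<\alpha_1<\beta_1<\alpha_2<\beta_2<\cdots.$$
The interlacing makes all $c_i$ positive.

Each function $1/(\xi+\alpha_i)$ is a positive multiple of a Poisson kernel. Hence $|\zeta|^2$ is a positive multiple of $1-\varphi$, where $\varphi$ has nonnegative Fourier coefficients with sum one. The binomial series for $\sqrt{1-\varphi}$ shows that $|\zeta|$ has the same form.

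Put $w(z):=\sigma|\zeta(z)|/\rho+\eta$. For a square-summable sequence $t=(t_k)_{k\ge0}$ in $H$, extended by zero to $k<0$, let $\hat t(z):=\sum_kt_kz^k$. With normalized measure on the circle, we obtain
$$\mathcal E(t):=\int w\|\hat t\|^2=\eta\sum_k\|t_k\|^2+\sum_{k>l}w_{k-l}\|t_k-t_l\|^2$$
with numbers $w_j\ge0$. The form $\mathcal E$ is equivalent to the squared $\ell^2$ norm. After a translation we may assume that $T0=0$, and then
$$\mathcal E\big((Tv_k)_k\big)\le\rho^2\mathcal E(v)\quad\text{for all square-summable }v. \tag{15}$$

*Step 4: Convergence.* For square-summable sequences $t$ and $e$, run (13) from the given starting vectors $\mathbf y_0$, with $Tx_k$ replaced by $t_k$. Call the resulting sequence $x(t,e)$. The matrix of this linear recursion is nonnegative and irreducible. Its row sums are at most one, and one of them is $1-\varepsilon$. Its spectral radius is thus less than one, and
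$$\sum_k\|\mathbf y_k\|^2\le C\big(\|\mathbf y_0\|^2+\|t\|^2+\|e\|^2\big). \tag{16}$$
Here and below, positive constants depend only on $\rho$, $\sigma$ and the coefficients of (13).

If $\mathbf y_0=0$, then $(1-\zeta)\hat x=\hat t+\hat e$. Apply (14) to $\hat x$ and $a=\hat x-\hat t$, so that $a-\zeta\hat x=\hat e$. Since
$$w\Delta-(\rho w-\sigma|\zeta|)^2\ge(1-\rho^2)\eta^2,$$
the form (14) is negative definite, uniformly on the circle. We integrate, and use Young's inequality to absorb the contribution of a nonzero $\mathbf y_0$. For $x=x(t,e)$, this gives
$$\rho^2\mathcal E(x)-\mathcal E(t)+\sigma^2\|x-t\|^2-\|e\|^2\le C\|\mathbf y_0\|^2-c\big(\|t\|^2+\|e\|^2\big). \tag{17}$$

Now consider an actual run and fix $n$. Let $e$ consist of its errors up to step $n$, followed by zeros. Let $t$ minimize $\mathcal E$ among the sequences with $t_k=Tx_k$ for $k\le n$. Then $x=x(t,e)$ agrees with the actual run up to step $n$. The sequence obtained by applying $T$ to $x$ is therefore a competitor for $t$, and (15) gives $\mathcal E(t)\le\rho^2\mathcal E(x)$. Moreover, $\|e\|\le\sigma\|x-t\|$ by (2). The left side of (17) is thus nonnegative.

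Combining (16) and (17) and letting $n\to\infty$, we get $\sum_k\|\mathbf y_k\|^2\le C\|\mathbf y_0\|^2$ for the actual run. The same estimate holds from any starting index. Hence the tails of this series decrease by a factor $1-1/C$ at each step, which proves (a).

*Step 5: Proof of (b).* For constant coefficients, (7) reads $\hat x=-\mathcal G\hat g$, where
$$\mathcal G(z)=zc(I-z\Psi)^{-1}b=\frac{P(z)}{V(z)}.$$
Here $P,V$ are coprime real polynomials of degree at most $m$, with $P(0)=0$ and $V(0)=1$.

Given $\zeta=\lambda\mu\in\Omega$, take $Tx=x-\lambda(x-1)$ on $\mathbb C$ and $e_n=(1-\mu)(x_n-Tx_n)$. Then $g_n=\zeta(x_n-1)$, so
$$\sum_n(1-x_n)z^n=\frac{V(z)}{(1-z)\big(V(z)+\zeta P(z)\big)}.$$
A rational function whose Taylor coefficients tend to zero has no pole in the closed unit disk. Since $\zeta\ne0$ and $P,V$ are coprime, $V+\zeta P$ has no zero there, and $V(1)=0$.

By Theorem 2.3, $F:=-V^\flat/P^\flat$ maps the closed polydisk into the complement of $\Omega$ in the Riemann sphere. It satisfies $F(0,\dots,0)=\infty$ and $F(1,\dots,1)=0$. Each of the $m$ functions
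$$z\mapsto F(1,\dots,1,z,0,\dots,0)$$
is a real Möbius transformation or a constant. It maps the closed unit disk onto a point or a closed spherical disk which is symmetric about the real axis and misses $\Omega$.

The traces of these $m$ sets on $\mathbb R\cup\{\infty\}$ are arcs, and consecutive arcs intersect. Their union contains $0$ and $\infty$ and misses $1\in\Omega$. They therefore cover $[-\infty,0]$ by at most $m$ closed intervals. Shrinking these intervals to a partition gives a chain of length at most $m$. □

**Corollary 4.2.** *For $\rho,\sigma\in(0,1)$,*
$$m(\rho,\sigma)\le\nu(\rho,\sigma)\le3+\frac1{\log Q}\log\frac4{(1-\rho)(1-\sigma)}.$$
*For fixed $\sigma$, we have $\nu(\rho,\sigma)\sim\log\frac1{1-\rho}\big/\log Q$ as $\rho\to1$.*

*Proof.* The first inequality is Theorem 4.1 (a). Every $\zeta\in\Omega$ satisfies
$$(1-\rho)(1-\sigma)\le|\zeta|<4,\qquad |\arg(-\zeta)|>\arccos\sigma.$$
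A disk with diameter $[-Qq,-q]$ lies in the sector $|\arg(-\zeta)|\le\arccos\sigma$. Thus $q_i:=4Q^{1-i}$, $1\le i<m$, defines a chain as soon as $q_{m-1}<(1-\rho)(1-\sigma)$. This gives the second inequality.

Conversely, fix $\vartheta\in(\arccos\sigma,\pi/2)$. Take $\mu=\sqrt{1-\sigma^2}\,e^{i\arcsin\sigma}$, and let $\lambda$ vary on the ray of argument $\pi-\vartheta-\arcsin\sigma<\pi/2$. This shows that, for $\rho$ close to one, $\Omega$ contains all points $re^{i(\pi-\vartheta)}$ with $C(1-\rho)\le r\le c$, where $c,C>0$ depend only on $\vartheta$ and $\sigma$.

Put $Q_\vartheta:=(1+\sin\vartheta)/(1-\sin\vartheta)$. The disk with diameter $[-Q_\vartheta q,-q]$ touches the ray of argument $\pi-\vartheta$ at the modulus $q\sqrt{Q_\vartheta}$. Each interval $[q_i,q_{i-1}]$ of a chain therefore covers a part of $[C(1-\rho),c]$ of logarithmic length at most $\log Q_\vartheta$. Let $\rho\to1$, and then $\vartheta\to\arccos\sigma$. □

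**Remark 4.3.** A chain of length one exists exactly when $\arcsin\rho+\arcsin\sigma<\pi/2$, that is, when $\rho^2+\sigma^2<1$. In this case (13) is the Krasnoselskii-Mann iteration. Asymptotically, each further anchor allows $1-\rho$ to be divided by $Q$. For $\sigma=0.1$ we have $Q\approx398$, and five vectors suffice for $1-\rho=10^{-6}$. We make no claim that (13) is optimal in the number of iterations. ◊

## 5 Applications

The test mappings of Section 3 occur in standard splitting methods. We use Theorem 3.1 with $\rho=1$, again for prescribed coefficients and the start $\mathbf y_0=0$, $u=0$.

### 5.1 Application to the Douglas-Rachford Splitting Method

For closed convex sets $A,B\subseteq H$, let $P_A,P_B$ be the projections and $R_A,R_B$ the reflections. The Douglas-Rachford method and its generalizations in [9, Section 5.1] apply a scheme of the form (3) to
$$T=R_AR_B=I+2(P_AR_B-P_B).$$

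**Corollary 5.1.** *Let $\sigma\in(0,1)$. Suppose that an $m$-vector scheme, applied to $R_AR_B$ without errors, converges to the common point of any two distinct intersecting lines in the plane. Then its outputs are unbounded for some pair of intersecting closed affine subspaces of $\ell^2$, when $P_B$ is evaluated exactly and $P_A$ is evaluated with suitable errors $a_n$ satisfying*
$$\|a_n\|\le\sigma\|P_AR_Bx_n-P_Bx_n\|.$$

*Proof.* A plane rotation is a product of two reflections in lines. Taking orthogonal sums and translating by $x^*$, we can write every test mapping as $R_AR_B$. Apply Theorem 3.1 and put $a_n:=e_n/2$. □

### 5.2 Application to the Proximal Point Method

Let $J$ be the resolvent of a maximal monotone operator, with a fixed proximal parameter. Rockafellar's relative criterion [14] asks for an approximation $\tilde x_n$ with $\|\tilde x_n-Jx_n\|\le\tau_n\|\tilde x_n-x_n\|$ and $\sum\tau_n<\infty$. We apply (3) to $T=2J-I$, with computed value $2\tilde x_n-x_n$.

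**Corollary 5.2.** *Let $\tau>0$. No $m$-vector scheme converges weakly to a zero for all maximal monotone operators on Hilbert spaces that have a zero and all approximations satisfying $\|\tilde x_n-Jx_n\|\le\tau\|\tilde x_n-x_n\|$.*

*Proof.* For nonexpansive $T$, the mapping $J=(I+T)/2$ is the resolvent of a maximal monotone operator whose zeros are the fixed points of $T$, see [2]. Errors that are admissible at the level $\sigma=\tau/(1+\tau)$ satisfy the stated criterion. The claim follows from Corollary 3.4. □

The hybrid method of [16] does admit a constant tolerance. It requires an exact element of the graph of the operator, which is more information than an approximate value of $J$.

## 6 Final Remarks

At a fixed relative error level, schemes of the form (3) need a number of vectors proportional to $\log\frac1{1-\rho}$, and no finite number suffices for all nonexpansive mappings. The negative results remain valid if further rounding errors are allowed in the updates. The convergence result of Section 4 assumes that the linear combinations are formed exactly.

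Three questions remain open. First, for variable coefficients, the factors $\sigma/\log(2/\sigma)$ and $1/\log Q$ in (4) differ as $\sigma\to0$. Second, Theorem 3.6 excludes a uniform guarantee for continuously adaptive schemes, but its example depends on $n$, and it does not cover discontinuous rules such as restarts triggered by a test. Third, our lower bound for variable coefficients uses spaces of arbitrarily large dimension, and we do not know the memory required in a fixed dimension.
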